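# A Polynomially Computable Neighborhood Function for the Traveling Salesman Problem with $(n!)^{o(1)}$ Strict Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** One measure of a neighborhood function is the number of local optima that it creates. This paper constructs a neighborhood function for the traveling salesman problem (TSP) that can be searched with $O(n^4)$ arithmetic operations and has only $2^{O(n\log\log n)}$ strict local optima on every instance with $n$ cities, symmetric or asymmetric. If no two tours have the same cost, then the bound applies to all local optima. For $2\le k\le \log n/\log\log n$, the worst-case number of strict local optima of the $k$-change ($k$-opt) neighborhood is shown to be $(n!)^{\Theta(1/k)}$. No data-independent neighborhood function of the same size improves this exponent by more than a constant factor. The restriction to strict local optima is necessary: unless NP = RP, instances with ties force $(n!)^{1-o(1)}$ non-global local optima, for infinitely many $n$, on every neighborhood function that can be searched in polynomial time.

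**Subject Classification:** analysis of algorithms, combinatorics

**Key words:** Hypergraph containers, Local optima, Local search algorithms, Traveling salesman problem

## 1. Introduction

A local search algorithm (Aarts and Lenstra, 1997) repeatedly replaces its current solution with a cheaper neighbor. The solutions at which it can stop are determined by the neighborhood function. A solution is a *local optimum* if no neighbor is cheaper, and a *strict local optimum* if every neighbor is more expensive. Enlarging the neighborhoods removes local optima, but it also makes each iteration harder to carry out.

Armstrong and Jacobson (2006) study this conflict through the number of *L-locals*, that is, local optima that are not global optima. They call a neighborhood function *polynomially computable* if it can be searched for an improvement in polynomial time, and *stable* if it also has only polynomially many L-locals. Their completeness results indicate that stable neighborhood functions are hard to find. They conjecture that exponentially many L-locals are the rule for NP-hard problems, and they name the TSP as an example for which the question arises.

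Completeness results do not say how small the number of local optima can be made. For the TSP there is a wide range of possibilities, since the number of tours is $2^{\Theta(n\log n)}$. In particular, one can ask whether every polynomially computable neighborhood function must leave a fixed power of $n!$ local optima, even when all tours have different costs.

This paper shows that the answer is no. A family of moves, termed *seam moves*, is introduced. It yields a neighborhood function that can be searched with $O(n^4)$ arithmetic operations and has at most $(\log n)^{O(n)}$ strict local optima (Theorem 3 and Corollary 1). The costs are arbitrary: they need not be random, symmetric, or metric.

The same analysis determines, up to a constant factor in the exponent, the trade-off between the size of a data-independent neighborhood and its number of strict local optima. For $2\le k\le\log n/\log\log n$, the $k$-change neighborhood has at most $(n!)^{O(1/k)}$ strict local optima. Every data-independent neighborhood function of the same size has $(n!)^{\Omega(1/k)}$ strict L-locals on some instance (Theorem 4 and Corollary 2). Therefore, no data-independent neighborhood function of polynomial size achieves $(n!)^{o(1)}$. Moreover, searching the $k$-change neighborhood is W[1]-hard in $k$ (Marx, 2008), so the main result cannot be expected to follow from simply letting $k$ grow.

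The upper bounds rest on an exchange property that does not involve costs. Every large set of tours contains two tours such that a move on the first replaces a set of arcs $E$ by a set $F$, and a move on the second replaces $F$ by $E$. These two tours cannot both be strict local optima. The difficulty is that an exchange of arcs usually breaks a tour into subtours, depending on the order in which the tour visits the arcs. Seam moves use an order pattern that preserves connectivity in both directions, and this pattern is shown to be unavoidable.

Few upper bounds on the number of locally optimal tours have been reported. For points in general position in the plane, 2-change local optima have no crossings, and Ajtai et al. (1982) prove that there are only $2^{O(n)}$ crossing-free tours. Corollary 1 is a counterpart of this fact for arbitrary costs, with an additional factor $\log\log n$ in the exponent. Manthey and van Rhijn (2024) bound the expected number of 2-change local optima by $O(1.2098^n\sqrt{n!})$ for independent uniform costs and $n=2^j+1$. Cibulka (2013) shows that the largest reverse-free set of permutations has size $n^{n/2}2^{\pm O(n)}$. This bounds the number of strict local optima of the assignment problem under pairwise swaps, where connectivity plays no role.

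In the other direction, Rödl and Tovey (1987) obtain exponential lower bounds for polynomial-size neighborhoods for the independent set problem. Papadimitriou and Steiglitz (1977) show that no polynomially computable neighborhood function for the TSP is free of L-locals unless P = NP. Papadimitriou and Steiglitz (1978) construct instances with a fixed power of $n!$ L-locals of equal cost for very large exchange neighborhoods. Proposition 5 shows that, unless NP = RP, such ties affect every polynomially computable neighborhood function. Other large neighborhoods that can be searched in polynomial time are discussed by Deineko and Woeginger (2000).

Two tools are adapted from extremal combinatorics: the hypergraph container lemma of Campos and Samotij (2024), and the method of Janzer (2023) for finding cycles without conflicts. Proofs of the weighted versions needed here are included.

The results in this paper are asymptotic, and the constants are large. They concern the number of local optima and say nothing about the time needed to reach one. They do not give a stable neighborhood function, and they are consistent with the conjecture of Armstrong and Jacobson.

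Section 2 gives definitions and background, including the definition of seam moves. Section 3 establishes the basic properties of these moves and the two combinatorial tools. Section 4 proves the upper and lower bounds. Section 5 summarizes the results and lists open problems.

## 2. Definitions and Background

An instance of the TSP consists of cities $1,\dots,n$, where $n\ge3$, and an integer cost $c(a,b)$ for each ordered pair of distinct cities. A tour is written $T=(t_0,\dots,t_{n-1})$, with $t_0=1$ and $t_n=t_0$. The numbers $0,\dots,n-1$ are called *positions*, and $(t_i,t_{i+1})$ is the arc at position $i$.

In the symmetric TSP, $c(a,b)=c(b,a)$, a tour is identified with its reversal, and it is written in the direction for which $t_1<t_{n-1}$. All results hold for both versions of the problem. An instance is *tie-free* if distinct tours have distinct costs. Logarithms are to base 2, and $\ell=\lceil\log n\rceil$.

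A neighborhood function assigns to each instance and tour $T$ a set of tours other than $T$. It is *data-independent* if this set depends only on $n$ and $T$. Its *size* is the largest number of neighbors of a tour. The *$k$-change neighborhood* of $T$ consists of the other tours that use at most $k$ arcs (edges, in the symmetric case) outside $T$. At most

$$\binom nj(j-1)!\,2^{j-1}\le \tfrac12(2n)^j \tag{1}$$

tours use exactly $j$ such arcs. Hence, the $k$-change neighborhood has size at most $(2n)^k$.

Let $i_1,\dots,i_k$ be distinct positions, and put $i_{k+1}=i_1$. The *cyclic exchange* $(i_1,\dots,i_k)$ deletes the arcs of $T$ at these positions and inserts the arcs

$$(t_{i_j},\,t_{i_{j+1}+1}),\qquad j=1,\dots,k.$$

The result is a union of cycles covering the cities, but it need not be a tour.

For $0\le h\le\ell$, the *blocks of level $h$* are the intervals $\{j2^h,\dots,(j+1)2^h-1\}$ contained in $\{0,\dots,2^\ell-1\}$. A block of positive level has a left half and a right half.

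**DEFINITION 1.** A *stitch* is a sequence of four positions of the form $(p_2,p_4,p_1,p_3)$ or $(p_3,p_1,p_4,p_2)$, where $p_1<p_2<p_3<p_4$. A *seam* is a sequence $(i_0,S_1,\dots,S_r)$ consisting of a position $i_0$ followed by $r\ge1$ stitches, such that $i_0,S_1,\dots,S_r$ are contained in $r+1$ different blocks of one level, one in each block. A *seam move* is the cyclic exchange given by a seam with $4r+1<n$.

The two forms of a stitch are reversals of each other. Therefore, a seam read in the opposite cyclic direction, starting again from $i_0$, is also a seam.

**DEFINITION 2.** For an integer $m\ge2$, the neighborhood $\eta_m(T)$ consists of the results of all seam moves on $T$ with at most $4m-2$ stitches. The neighborhood function $\eta^*$ is $\eta_m$ with $m=\lceil\log n/\log\log n\rceil$.

The following published results will be used.

1. For $N\ge q$, one can construct, in time $2^{O(q)}N\log N$, a family of $2^{O(q)}\log N$ colorings of an $N$-element set with $q$ colors, such that each subset of at most $q$ elements receives distinct colors under some coloring (Naor et al., 1995).
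2. Decreasing events in a product probability space on $\{0,1\}^N$ occur simultaneously with probability at least the product of their probabilities (Harris, 1960).
3. Given a graph together with a Hamiltonian path in it, deciding whether the graph has a Hamiltonian cycle is NP-complete (Papadimitriou and Steiglitz, 1977).

Shannon entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

## 3. Fundamental Results Regarding Seams, Containers, and Closed Walks

This section shows that $\eta_m$ is a neighborhood function and that it can be searched efficiently. It then presents the two tools used in Section 4. Proposition 1 shows that seam moves never create subtours.

**PROPOSITION 1.** *A seam move transforms every tour into a different tour. Hence, $\eta_m$ is a data-independent neighborhood function that is contained in the $(16m-7)$-change neighborhood.*

*Proof.* Consider a stitch on the positions $p_1<p_2<p_3<p_4$, and define the paths

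$$X=(t_{p_1+1},\dots,t_{p_2}),\quad Y=(t_{p_2+1},\dots,t_{p_3}),\quad Z=(t_{p_3+1},\dots,t_{p_4}).$$

Three of the inserted arcs come from consecutive entries of this stitch.

For the form $(p_2,p_4,p_1,p_3)$, these arcs are $(t_{p_2},t_{p_4+1})$, $(t_{p_4},t_{p_1+1})$, and $(t_{p_1},t_{p_3+1})$. They replace the stretch $XYZ$ of the tour by $ZX$ and leave the path $Y$ detached.

For the form $(p_3,p_1,p_4,p_2)$, these arcs are $(t_{p_3},t_{p_1+1})$, $(t_{p_1},t_{p_4+1})$, and $(t_{p_4},t_{p_2+1})$. They bypass the stretch $XYZ$ and leave the path $ZYX$ detached.

In both cases, if the stitch begins with $p$ and ends with $q$, then the detached path runs from $t_{p+1}$ to $t_q$. The intervals $[p_1,p_4]$ of different stitches are disjoint and do not contain $i_0$, so these modifications do not interfere with each other. The remaining inserted arcs join the detached paths in the order $S_1,\dots,S_r$ and place the joined path between $t_{i_0}$ and $t_{i_0+1}$. The result is a tour. It contains a new arc, so it is not $T$. It retains an arc of $T$ because $4r+1<n$, so it is not the reversal of $T$. □

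Proposition 2 applies the color-coding technique of Alon et al. (1995) to search the neighborhood.

**PROPOSITION 2.** *A cheapest tour in $\eta_m(T)$ can be found with $O(n^4)+2^{O(m)}n^3\log^2n$ arithmetic operations. For $\eta^*$, this is $O(n^4)$.*

*Proof.* Set $c(a,a)=0$ and $g(i,i')=c(t_i,t_{i'+1})-c(t_i,t_{i+1})$. A cyclic exchange changes the cost by $\sum_j g(i_j,i_{j+1})$.

For each level $h$ and each pair $p,q$ in a common block, compute the least value of $g(p,v)+g(v,v')+g(v',q)$ over the stitches $(p,v,v',q)$ in that block. This takes $O(n8^h)$ operations for level $h$, and $O(n^4)$ in total.

Fix a level, a coloring of its blocks with $4m-1$ colors, and a position $i_0$. Consider sequences $(i_0,S_1,\dots,S_r)$ whose $r+1$ blocks have distinct colors. Dynamic programming finds the cheapest such sequence for each set of colors and each last position $q$. A sequence is extended by choosing the first position of the next stitch and then its last position, so the computation takes $2^{O(m)}n^2$ operations. Adding $g(q,i_0)$ closes the seam, and only sequences with $r\ge1$ and $4r+1<n$ are retained.

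By result (1) of Section 2, $2^{O(m)}\log n$ colorings per level suffice to cover all seams. If a level has at most $4m-1$ blocks, a single coloring suffices. Finally, $2^{O(m)}=n^{o(1)}$ for $\eta^*$. □

Proposition 3 is Theorem A of Campos and Samotij (2024) with unequal weights, and the proof follows theirs. Given weights $p_v$, write $w(S)=\prod_{v\in S}p_v$. The weight of a family of sets is the sum of the weights of its members.

**PROPOSITION 3.** *Let $\mathcal H$ be a family of $K$-element subsets of a finite set $V$, where $K\ge2$. Let $0<p_v\le1/(4K)$ for $v\in V$, and let $W=\sum_vp_v$. To each set $I\subseteq V$ that contains no member of $\mathcal H$, one can assign sets $Z\subseteq I\subseteq C\subseteq V$ and a family $\mathcal G$ of subsets of $V$ such that:*

*(a) $|Z|\le8K^2W$, and $C$ and $\mathcal G$ depend only on $Z$;*

*(b) $w(\mathcal G)\le W$, and each member of $\mathcal G$ has at least two elements;*

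*(c) each member of $\mathcal H$ that lies in $C$ contains a member of $\mathcal G$.*

*Proof.* Let $\beta=1/(4K)$. The construction maintains an antichain $\mathcal F$ of nonempty sets of size at most $K$. No member of $\mathcal F$ lies in $I$, and every member of $\mathcal H$ contains a member of $\mathcal F$. Initially, $\mathcal F=\mathcal H$ and $Z=\emptyset$. For $1\le|L|<j\le K$, define

$$d_j(L)=\sum_{E\in\mathcal F,\ |E|=j,\ E\supset L}w(E\setminus L).$$

If all these numbers are less than $\beta$, stop. Otherwise, take the smallest $j$ for which some $d_j(L)\ge\beta$, and choose an inclusion-maximal such $L$ by a rule that does not depend on $I$.

- If $L\subseteq I$, add the elements of $L$ to $Z$, and let $\mathcal N=\{E\setminus L:E\in\mathcal F,\ |E|=j,\ E\supset L\}$.
- If $L\not\subseteq I$, let $\mathcal N=\{L\}$.

Delete the members of $\mathcal F$ that contain a member of $\mathcal N$, add $\mathcal N$ to $\mathcal F$, and repeat.

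The members of $\mathcal N$ have a common size $j'<j$, are nonempty proper subsets of old members, and do not lie in $I$. Hence, the properties of $\mathcal F$ are maintained. The collection of sets containing a member of $\mathcal F$ grows strictly, so the construction terminates.

At all times, $d_i(L')\le2\beta$ for every $i<K$. Indeed, these numbers are initially zero, and an iteration can increase them only for $i=j'$. Before the iteration, $d_{j'}(L')<\beta$ by the minimality of $j$. If $L\subseteq I$, any increase equals at most $d_j(L\cup L')$ with $L'$ disjoint from $L$, which is less than $\beta$ by the maximality of $L$. If $L\not\subseteq I$, any increase is at most $w(L\setminus L')\le\beta$.

Let $\Psi$ be the total weight of the members of $\mathcal F$ of size less than $K$. Those that contain a given element $v$ have total weight at most $p_v$: either $\{v\}$ is the only one, or their weight is at most $2K\beta p_v$. Thus, $\Psi\le W$.

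In an iteration, the deleted members of size less than $K$ have weight at most $2K\beta\,w(\mathcal N)=w(\mathcal N)/2$. Therefore, $\Psi$ never decreases, and it increases by at least $\beta/2$ whenever $L\subseteq I$. This case occurs at most $8KW$ times, which gives $|Z|\le8K^2W$.

At termination, let $C=\{v:\{v\}\notin\mathcal F\}$, and let $\mathcal G$ consist of the members of $\mathcal F$ with at least two elements. Then $I\subseteq C$ and (c) holds. The stopping rule gives $w(\mathcal G)\le\sum_vK\beta p_v\le W$. Finally, each chosen set $L$ lies in $I$ if and only if it lies in the final set $Z$. Hence, $Z$ determines the entire construction. □

Proposition 4 is a weighted form of the closed-walk inequality of Janzer (2023). Its setting is a set of $N$ vertices with a positive probability distribution $\pi$, together with a finite set of directed *steps* between vertices. Each step $e$ has a weight $\mu(e)>0$ and a reverse step $\bar e$ of the same weight. Several steps may join the same pair of vertices.

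**PROPOSITION 4.** *Let $m\ge2$. Suppose that the steps leaving each vertex $u$ have total weight at most $\pi(u)$, and that all steps together have weight at least $\kappa>0$. For each walk $Q$ of $m$ steps ending at a vertex $u$, let some steps leaving $u$, of total weight at most $\varepsilon\pi(u)$, be declared forbidden after $Q$. If*

$$16m^2\varepsilon N^{1/m}<\kappa^2,$$

*then there is a closed walk of $2m$ steps such that, in either direction of traversal, no step is forbidden after the $m$ steps that cyclically precede it.*

*Proof.* Give a step $e$ from $u$ to $u'$ the value $\mu(e)/\sqrt{\pi(u)\pi(u')}$, and give a walk the product of the values of its steps. Let $M(u,u')$ be the total value of the steps from $u$ to $u'$. The matrix $M$ is symmetric, and $\tau_j=\operatorname{tr}M^j$ is the total value of the closed walks of $j$ steps.

The quadratic form of $M$ at the unit vector $(\sqrt{\pi(u)})_u$ is at least $\kappa$, so $\tau_{2m}\ge\kappa^{2m}$. Hölder's inequality for the eigenvalues gives

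$$\tau_{2m-2}\le N^{1/m}\tau_{2m}^{1-1/m}\le N^{1/m}\kappa^{-2}\tau_{2m}.$$

Define

$$R(u,v)=\sum_{e:\,u\to u'}\frac{\mu(e)}{\pi(u')}\,\bigl(M^{m-1}(u',v)\bigr)^2,$$

where the sum is over all steps leaving $u$. The steps entering $u'$ have total weight at most $\pi(u')$. Hence, $\sum_{u,v}R(u,v)\le\tau_{2m-2}$.

Fix a walk $Q$ of $m$ steps from $v$ to $u$. Consider the walks of $m$ steps from $u$ back to $v$ whose first step is forbidden after $Q$. By the Cauchy–Schwarz inequality, their total value is

$$\sum_{e:\,u\to u'\text{ forbidden}}\sqrt{\frac{\mu(e)}{\pi(u)}}\,\sqrt{\frac{\mu(e)}{\pi(u')}}\,M^{m-1}(u',v)\le\sqrt{\varepsilon R(u,v)}.$$

Therefore, the closed walks whose $(m+1)$st step is forbidden after the first $m$ have total value at most

$$\sum_{u,v}M^m(v,u)\sqrt{\varepsilon R(u,v)}\le\sqrt{\varepsilon\,\tau_{2m}\,\tau_{2m-2}}<\frac{\tau_{2m}}{4m}.$$

Rotation and reversal preserve the value of a closed walk. Summing over the $2m$ starting points and the two directions shows that the closed walks violating the conclusion have total value less than $\tau_{2m}$. □

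## 4. Neighborhood Functions with Few Local Optima

The upper bound is proved in two stages. Theorem 1 associates with each large set of tours a bipartite graph in which every matching of a given size is realized by one of the tours. Theorem 2 finds a cycle in this graph whose positions form a seam. The lower bounds are given afterwards.

**THEOREM 1.** *Let $K\ge2$ be an integer, let $D\ge1$, and let $\Omega$ be a set of at least $(2^{15}K^2D^2\ell^6)^n$ tours. Then there exist cities $a_0,\dots,a_{n-1}$ and a bipartite graph $G$ between a set of positions and a set of cities, such that:*

*(a) $G$ has more than $D|V(G)|$ edges;*

*(b) for each matching of $K$ edges in $G$, some tour in $\Omega$ satisfies $(t_i,t_{i+1})=(a_i,b)$ for all edges $(i,b)$ of the matching.*

*Proof.* Define

$$s=\frac1{48K^2\ell^3},\qquad\lambda=\frac s\ell,\qquad\sigma=\frac{\lambda}{4D\ell},\qquad d=\frac{\lambda}{\sigma^2}=768K^2D^2\ell^6.$$

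Then $|\Omega|\ge(32d)^n$. Identify each tour with its set of $n$ triples $Y_i=(i,t_i,t_{i+1})$.

*Step 1: Choosing a subset of the tours.* For a nonempty set $\Omega'\subseteq\Omega$, let $\Phi(\Omega')=\sum_i\mathsf H(Y_i)$, where the tour is uniformly distributed on $\Omega'$. Note that $0\le\Phi(\Omega')\le2n\ell$. Fix a set $\Omega'$ that maximizes

$$\log|\Omega'|-\frac{\Phi(\Omega')}{2\ell},$$

and let $T$ be uniformly distributed on it. Comparison with $\Omega$ gives

$$\mathsf H(T)=\log|\Omega'|\ge\log|\Omega|-n\ge n\log d+4n. \tag{2}$$

Any function $Z$ of $T$ partitions $\Omega'$ into classes. The average logarithm of the size of the class of $T$ is $\log|\Omega'|-\mathsf H(Z)$, and the average value of $\Phi$ on that class is $\sum_i\mathsf H(Y_i\mid Z)$. Comparing each class with the maximizer $\Omega'$ and averaging gives

$$\sum_i\mathsf I(Y_i;Z)\le2\ell\,\mathsf H(Z). \tag{3}$$

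For a triple $e$, let $x_e=\Pr(e\in T)$. Let $V$ be the set of triples with $x_e>0$, and write $x(U)=\sum_{e\in U}x_e$. Then $x(V)=n$ and $|V|<n^3$.

*Step 2: Finding a container of nearly full weight.* Let $\mathcal H$ consist of the $K$-element subsets of $V$ that lie in no tour of $\Omega$. Apply Proposition 3 with $p_e=sx_e$ and $I=T$, so that $W=sn$. The set $Z$ has at most $8K^2sn$ elements, and hence $\mathsf H(Z)\le24K^2sn\ell$. By (3), $\sum_i\mathsf I(Y_i;Z)\le n/\ell$.

Let $C_i$ be the set of triples in the container $C$ that have position $i$. Given $Z$, the triple $Y_i$ lies in $C_i$. The relative entropy of its conditional distribution with respect to its unconditional distribution is therefore at least $\log(1/x(C_i))\ge1-x(C_i)$. Averaging over $Z$ and summing over $i$ gives $\mathbb E\,x(V\setminus C)\le n/\ell$.

Fix a value of $Z$, together with its set $C$ and family $\mathcal G$, for which

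$$x(V\setminus C)\le n/\ell. \tag{4}$$

*Step 3: Restricting to light triples.* For $e=(i,a,b)\in V$, let $y_e=\Pr(t_{i+1}=b\mid t_i=a)$. Call $e$ *light* if $y_e\le1/d$, and let $\gamma_i$ be the probability that $Y_i$ is light. Given $t_i$, fewer than $d$ values of $t_{i+1}$ yield a triple that is not light. Conditioning on whether $Y_i$ is light gives

$$\mathsf H(t_{i+1}\mid t_i)\le1+\log d+\gamma_i\ell.$$

Since $\mathsf H(T)\le\sum_i\mathsf H(t_{i+1}\mid t_i)$, inequality (2) implies $\sum_i\gamma_i\ge3n/\ell$. By (4), the set $U$ of light triples in $C$ satisfies $x(U)\ge2n/\ell$.

*Step 4: Sampling the graph.* Make the following choices independently.

- Select each position and each city with probability $\sigma$.
- For each position $i$, draw $a_i$ from the distribution of $t_i$.
- Mark each $e\in U$ with probability $dy_e$, which is at most one.

A triple $e=(i,a,b)\in U$ is *present* if $i$ and $b$ are selected, $a_i=a$, and $e$ is marked. This has probability $\sigma^2dx_e=\lambda x_e$.

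Call a set $S\subseteq U$ *proper* if its triples have distinct positions and distinct third entries. The triples of a proper set are present independently, so all of them are present with probability $(\lambda/s)^{|S|}w(S)$. The members of $\mathcal G$ have at least two elements and total weight at most $sn$. Hence, the expected number of proper members of $\mathcal G$ that are entirely present is at most $(\lambda/s)^2sn=\lambda n/\ell$. Delete one triple from each such member.

Let $G$ have the selected positions and cities as vertices, with an edge $(i,b)$ for each remaining present triple $(i,a_i,b)$. Then

$$\mathbb E\bigl(|E(G)|-D|V(G)|\bigr)\ge\frac{2\lambda n}\ell-\frac{\lambda n}\ell-2D\sigma n=\frac{\lambda n}{2\ell}>0,$$

so some outcome satisfies (a).

A matching of $K$ edges in $G$ corresponds to a proper subset of $C$. Because of the deletions, this subset contains no member of $\mathcal G$. By Proposition 3(c), it is not in $\mathcal H$, so it lies in a tour of $\Omega$. This proves (b). □

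Theorem 2 concerns only graphs and the order of the positions. The proof first finds cycles that consist entirely of stitches. It then combines two such cycles to obtain the single additional position that a seam requires.

**THEOREM 2.** *Let $m\ge2$ and $B=2^{30}m^4n^{1/m}$. Let $G$ be a bipartite graph between positions and cities with more than $12B\ell^2|V(G)|$ edges. Then $G$ contains a cycle whose positions, in cyclic order, form a seam with $4m-2$ stitches.*

*Proof.* *Step 1: Choosing a level.* Say that a city *splits* a block if it has at least four neighbors in each half of the block. A city of degree $\delta$ splits at least $\delta/(6\ell)-1$ blocks.

To see this, assume $\delta\ge4$, since the claim is otherwise trivial. The blocks containing at least four neighbors of the city form a rooted binary tree. If this tree has $z$ leaves, then it has at most $z\ell$ nodes, and the city splits exactly $z-1$ blocks. Assign each neighbor to the smallest block of the tree that contains it. Each block receives at most three neighbors from each half. Thus, $\delta\le6z\ell$, which proves the claim.

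Summing over the cities gives more than $B\ell|V(G)|$ pairs of a city and a block that it splits. Hence, some level has more than $B|V(G)|$ such pairs. From now on, only blocks of this level are considered.

For each pair, choose four neighbors of the city in each half of the block. The city and these eight positions form a *unit*. While some vertex lies in at least one but fewer than $B$ units, discard those units. At most $B|V(G)|$ units are discarded, so some remain. Every vertex of a remaining unit now lies in at least $B$ units. The units at a city have distinct blocks, and the units at a position have distinct cities.

*Step 2: Generating stitches.* Form a multigraph $\Gamma$ on the positions. Each unit contributes the 16 edges between its four left positions and its four right positions, labeled with its city.

Take a stationary random walk of five edges in $\Gamma$. That is, the first edge and its direction are uniform, and each later edge is uniform among the edges at the current position. Record the sequence

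$$e=(b_0,v_1,b_1,v_2,b_2,v_3,b_3,v_4,b_4)$$

of its five labels and four interior positions. This is a walk in $G$. Its positions lie in one block, called the block of $e$.

Let $\mu(e)$ be the probability of $e$, and let $\pi(u)=\Pr(b_0=u)$. The random walk is reversible, so the reversed sequence $\bar e$ has the same probability. Step 1 gives the following property.

> $(\ast)$ Given $b_0$, each block has probability at most $1/B$. For $1\le j\le4$, given the entries preceding $b_j$, each value of $b_j$ has probability at most $1/B$.

The sequence $(v_1,v_2,v_3,v_4)$ is a stitch with probability at least $1/256$. To prove this, consider an edge $xy$ of $\Gamma$, with $x$ in the left half of its block. Let $\alpha$ be the fraction of the edges at $y$ whose other end is greater than $x$. Let $\alpha'$ be the fraction of the edges at $x$ whose other end is less than $y$.

At most a quarter of the edges at any position lead to the same position. Among the edges at $y$ with $\alpha<1/8$, consider one with the smallest left end. It shows that these edges form a fraction less than $1/4+1/8$ of the edges at $y$. The same bound holds for $\alpha'$. Hence, at least a quarter of all edges have $\alpha,\alpha'\ge1/8$.

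The middle edge $v_2v_3$ of the walk is uniform. Given this edge, the second and fourth edges are independent and uniform at its two ends. Thus, with probability at least $\frac14\cdot\frac18\cdot\frac18$, the four positions are $(x',y,x,y')$ or its reversal, where $x<x'<y'<y$. This is a stitch.

Call a sequence $e$ of positive probability a *link* if its positions form a stitch and its five cities are distinct. By $(\ast)$, the links have total probability at least $1/256-10/B$.

*Step 3: Recording cycles of links.* A *ring* is a cyclic sequence of $2m$ links, each starting at the city where the previous one ends, with $2m$ distinct blocks and $8m$ distinct cities. A ring is a cycle in $G$. The *stem* of a link is obtained by omitting its last city.

For each sequence $S$ that is the stem of a link in some ring, fix one such ring $R(S)$. If a link $e$ has stem $S$, let $F(e)$ consist of the cities and blocks of $R(S)$ other than the four cities and the block of $S$. If $R(S)$ is undefined, let $F(e)=\emptyset$. The set $F(e)$ depends only on the stem and has at most $10m$ elements.

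Call a link $e$ a *step* if its last city is not in $F(e)$ and its first city is not in $F(\bar e)$. The reverse of a step is a step. By $(\ast)$ and reversibility, the steps have total weight at least

$$\frac1{256}-\frac{10+20m}{B}\ge2^{-9}.$$

*Step 4: Finding a ring that avoids the recorded cycles.* Let $A(e)$ consist of the five cities of $e$, its block, and the elements of $F(e)\cup F(\bar e)$. Then $A(e)=A(\bar e)$ and $|A(e)|\le23m$.

Declare a step forbidden after a walk $Q$ of $m$ steps if its block, or one of its last four cities, belongs to $A(e')$ for some step $e'$ of $Q$. By $(\ast)$, the forbidden steps leaving $u$ have weight at most $\varepsilon\pi(u)$, where $\varepsilon=92m^2/B$. Since

$$16m^2\varepsilon n^{1/m}\le2^{-19}<(2^{-9})^2,$$

Proposition 4 applies to the cities with $\pi(u)>0$. Let $e_1,\dots,e_{2m}$ be the closed walk that it provides.

In the forward direction, $e_1$ is among the $m$ steps preceding each of $e_2,\dots,e_{m+1}$. In the backward direction, $\bar e_1$ is among the $m$ steps preceding each of $\bar e_{2m},\dots,\bar e_{m+1}$. It follows that $A(e_1)$ contains no block of $e_2,\dots,e_{2m}$. It also contains none of the $8m-5$ city entries of the closed walk that lie outside $e_1$. The same holds with any step in place of $e_1$, so the closed walk is a ring.

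*Step 5: Combining two rings.* Write $e_1=(b_0,v_1,\dots,v_4,b_4)$, and let $S$ be its stem. The ring $R(S)$ is defined, because $e_1$ lies in a ring. Let $b^*$ be the last city of the link of $R(S)$ that has stem $S$.

By Step 4 and the condition $b_4\notin F(e_1)$, the two rings have only the four cities and the block of $S$ in common. Start at $v_4$, go to $b_4$, and follow $e_2,\dots,e_{2m}$ to $b_0$. Then follow the other $2m-1$ links of $R(S)$ backwards to $b^*$, and return to $v_4$.

This is a cycle in $G$. Its positions are $v_4$ followed by $4m-2$ stitches, and these lie in $4m-1$ different blocks. Therefore, they form a seam. □

Theorem 3 combines Theorems 1 and 2 and is the main result of the paper.

**THEOREM 3.** *For every $m\ge2$ and every TSP instance with $n$ cities, $\eta_m$ has fewer than*

$$\bigl(2^{91}(m\ell)^{10}\,n^{2/m}\bigr)^n$$

*strict local optima.*

*Proof.* Suppose that the set $\Omega$ of strict local optima is at least this large. Let $K=16m-7$ and $D=12B\ell^2$, with $B$ as in Theorem 2. Since $|\Omega|<n^n$, it follows that $K<n$. Moreover,

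$$2^{15}K^2D^2\ell^6\le2^{91}(m\ell)^{10}n^{2/m}.$$

Hence, Theorem 1 provides cities $a_i$ and a graph $G$. By Theorem 2, $G$ contains a cycle $i_1,b_1,i_2,b_2,\dots,i_K,b_K$ such that $(i_1,\dots,i_K)$ is a seam. Put $i_{K+1}=i_1$.

The cycle is the union of two matchings with $K$ edges each. Therefore, there are tours $T,T'\in\Omega$ such that, for all $j$:

- $T$ has the arc $(a_{i_{j+1}},b_j)$ at position $i_{j+1}$;
- $T'$ has the arc $(a_{i_j},b_j)$ at position $i_j$.

The seam move $(i_1,\dots,i_K)$ on $T$ replaces the arcs $(a_{i_{j+1}},b_j)$ by the arcs $(a_{i_j},b_j)$. The seam move $(i_1,i_K,\dots,i_2)$ on $T'$ makes the opposite replacement. By Proposition 1, the results lie in $\eta_m(T)$ and $\eta_m(T')$, respectively. The two changes in cost sum to zero, so they cannot both be positive. This contradicts $T,T'\in\Omega$. □

**COROLLARY 1.** *The neighborhood function $\eta^*$ can be searched with $O(n^4)$ arithmetic operations. For all sufficiently large $n$, it has at most $(\log n)^{24n}=(n!)^{o(1)}$ strict local optima on every instance with $n$ cities. On tie-free instances, this bounds the number of all local optima.*

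*Proof.* For $m=\lceil\log n/\log\log n\rceil$ and large $n$, one has $n^{2/m}\le(\log n)^2$ and $2^{91}(m\ell)^{10}\le(\log n)^{22}$. The result follows from Proposition 2 and Theorem 3. □

Ties can always be removed. Number the arcs (edges, in the symmetric case) $0,\dots,q-1$, and replace the cost $c_j$ of arc $j$ by $2^qc_j+2^j$. The new instance is tie-free and preserves all strict inequalities between tour costs. Local search with $\eta^*$ on this instance always ends in one of at most $2^{O(n\log\log n)}$ tours, each of which is a local optimum for the original costs.

Theorem 4 gives a lower bound in terms of the size of the neighborhood alone.

**THEOREM 4.** *Let $k\ge2$ be an integer, and let $\eta$ be a data-independent neighborhood function of size at most $(2n)^k$ on $n$ cities. Then there is a tie-free instance satisfying the triangle inequality on which $\eta$ has at least $(n^{1/k}/768)^n-1$ strict L-locals.*

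*Proof.* Assume $n^{1/k}\ge2$, since the claim is otherwise trivial. Let $p=n^{1/k}/(2n)\le1/2$. Number the arcs (or edges) $0,\dots,q-1$, and declare each one *cheap* independently with probability $p$. Give arc $j$ the cost $2\cdot2^q+2^j$ if it is cheap, and $3\cdot2^q+2^j$ otherwise.

The instance is tie-free. It satisfies the triangle inequality because all costs lie between $2\cdot2^q$ and $4\cdot2^q$. Call a tour cheap if all its arcs are cheap. A cheap tour with no cheap neighbor is a strict local optimum.

Fix a tour $T$, and let $j(T')$ be the number of arcs of $T'$ outside $T$. Use (1) for the neighbors with $j(T')\le k$, and the size bound for the others. This gives

$$\sum_{T'\in\eta(T)}p^{j(T')}\le\sum_{j=1}^k(2np)^j+(2n)^kp^k\le3n.$$

Condition on $T$ being cheap. For each neighbor, the event that it is not cheap is decreasing in the set of cheap arcs. By Harris's inequality, and since $1-u\ge4^{-u}$ for $0\le u\le1/2$, no neighbor is cheap with probability at least $4^{-3n}$.

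There are at least $(n-1)!/2\ge(n/6)^n$ tours. The expected number of strict local optima is therefore at least

$$(n/6)^n\,p^n\,64^{-n}=(n^{1/k}/768)^n.$$

Some outcome attains this number, and only one tour is a global optimum. □

Theorem 4 with $k=16\lceil\log n/\log\log n\rceil$ shows that, for large $n$, $\eta^*$ has at least $(\log n)^{n/17}$ strict L-locals on some instance. Its worst-case number of strict local optima is therefore $2^{\Theta(n\log\log n)}$. Corollary 2 gives the corresponding result for the $k$-change neighborhood.

**COROLLARY 2.** *For all sufficiently large $n$ and every integer $k$ with $2\le k\le\log n/\log\log n$, the following hold.*

*(a) The $k$-change neighborhood has at most $n^{70n/k}$ strict local optima on every instance.*

*(b) Every data-independent neighborhood function of size at most $(2n)^k$, including the $k$-change neighborhood, has at least $n^{n/(2k)}$ strict L-locals on some tie-free instance.*

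*Proof.* The range of $k$ gives $n^{1/k}\ge\log n$, so (b) follows from Theorem 4.

Part (a) is trivial for $k<25$. Otherwise, let $m=\lfloor(k+7)/16\rfloor$. Then $m\ge2$ and $m\ge(k-8)/16\ge k/24$. By Proposition 1, each strict local optimum of the $k$-change neighborhood is a strict local optimum of $\eta_m$. For large $n$, $2^{91}(m\ell)^{10}\le(\log n)^{22}\le n^{22/k}$. Since $n^{2/m}\le n^{48/k}$, Theorem 3 gives (a). □

For fixed $k\ge25$, the same proof places the worst-case number between $(n!)^{1/k-o(1)}$ and $(n!)^{32/(k-8)+o(1)}$. This upper bound is nontrivial for $k\ge41$.

Proposition 5 uses a padding argument to show that Corollary 1 cannot be expected to extend to local optima that are not strict, whatever neighborhood function is chosen.

**PROPOSITION 5.** *Let $\epsilon>0$. If some polynomially computable neighborhood function for the TSP has at most $(n!)^{1-\epsilon}$ L-locals on all instances with sufficiently large $n$, then NP = RP.*

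*Proof.* Let $H$ be a graph on $h\ge3$ vertices with a given Hamiltonian path from $v$ to $u$. Assume that $u$ and $v$ are not adjacent, since $H$ is otherwise Hamiltonian.

Add a vertex $v'$ with the same neighbors as $v$. Add a clique consisting of two vertices $z,z'$ and $h^2$ further vertices, together with the edges $vz$ and $v'z'$. The new graph has $n=h^2+h+3$ vertices, and it is Hamiltonian if and only if $H$ is. Give its edges cost 1 and all other pairs cost 2.

Consider the tours that visit $v'$, then $z'$, then the $h^2$ further vertices in any order, then $z$, and then the given path. There are $(h^2)!=(n!)^{1-o(1)}$ such tours, and each has cost $n+1$. Choose one at random and search its neighborhood.

If $H$ is not Hamiltonian, then no improvement exists. If $H$ is Hamiltonian, then none of these tours is optimal, and only a vanishing fraction of them are L-locals. An improvement is then found with probability $1-o(1)$. By result (3) of Section 2, NP = RP. □

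## 5. Conclusion and Future Directions

This paper studied how few local optima an efficiently searchable neighborhood function for the TSP can have. The main tool was an exchange property: every sufficiently large set of tours contains two tours that admit opposite seam moves. The following results were obtained for both the symmetric and the asymmetric problem.

1. A neighborhood function that can be searched with $O(n^4)$ arithmetic operations has $2^{\Theta(n\log\log n)}$ strict local optima in the worst case.
2. For $2\le k\le\log n/\log\log n$, the $k$-change neighborhood has $(n!)^{\Theta(1/k)}$ strict local optima in the worst case.
3. In the same range, no data-independent neighborhood function of size at most $(2n)^k$ improves this exponent by more than a constant factor.
4. Unless NP = RP, no polynomially computable neighborhood function achieves a bound of the form $(n!)^{1-\epsilon}$ when L-locals that are not strict are also counted.

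The main remaining question is whether some polynomially computable neighborhood function has only $2^{O(n)}$ strict local optima. By Theorem 4, a data-independent one would need size $n^{\Omega(\log n)}$. The present proof loses logarithmic factors in both Theorems 1 and 2. A second question is whether the exponent for the $k$-change neighborhood is asymptotic to $1/k$. Finally, Theorem 1 makes no reference to costs or moves, so it may be useful for other routing and sequencing problems.
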